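\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{(\mathcal{P})}
\newcommand{\DD}{(\mathcal{D})}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\val}{val}

\title{A Short Proof of Strong Duality for\\
Generalized Polyhedral Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luan and Yao proved three strong duality theorems for generalized polyhedral
convex optimization problems in locally convex Hausdorff spaces. We obtain all
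three from one polyhedron in a Euclidean space: an optimal dual solution can be
read off from one of its defining inequalities. The proof starts from the
definitions, and the only results it quotes are the Hahn--Banach theorem and the
open mapping theorem. It also gives a formula for the dual value that needs no
qualification condition. An example with a finite positive duality gap answers a
question of Luan and Yao in the negative.
\end{abstract}

\section{Introduction}

A \emph{generalized polyhedral convex set} is obtained by imposing finitely many
continuous linear inequalities on a closed affine subspace. The notion, due to
Bonnans and Shapiro \cite[Definition~2.195]{BS}, carries the convex polyhedra of
Rockafellar's book \cite[Section~19]{R} over to locally convex spaces. Luan and
Yen \cite{LYen} found a Minkowski--Weyl representation of these sets. Luan, Yao,
and Yen \cite{LYY} built on it a calculus of sums, normal cones, conjugates, and
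subdifferentials.

\medskip
Luan and Yao \cite{LY} applied that calculus to the minimization of a generalized
polyhedral convex function over a generalized polyhedral convex set. Their paper
culminates in Strong duality theorems I, II, and III, whose proofs have different
ingredients. The first uses a subdifferential sum rule and a theorem on sums of
polyhedra. The second uses, in addition, formulas for normal cones and
subdifferentials and a theorem on sums of annihilators in Banach spaces. Both need
a separate argument to pass from a dual solution to a primal one. The third uses
the theorem that conjugation preserves generalized polyhedral convexity.

\medskip
Another proof of the sum rule was given later by Luan, Nam, Thieu, and Yen
\cite[Corollary~3.9]{LNTY}. It yields the primal-to-dual half of the first
theorem. That proof rests on the quasi-relative interior separation theorem of Ng
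and Song \cite{NS}, which is derived from Rockafellar's polyhedral separation
theorem \cite[Theorem~20.2]{R}. Cuong, Mordukhovich, Nam, and Sandine \cite{CMNS}
give complete proofs of these separation theorems and apply them to duality.

\medskip
Our purpose is to prove the three theorems together, without any of this calculus.
Let $M$ be the sum of two subspaces: the directions along which the objective is
constant, and those along which the constraint set is invariant. Modulo the
closure $\overline M$, the dual problem is described by a finite-dimensional
polyhedron, and one of its inequalities is a dual solution. The dual value is the
primal value with the constraint set enlarged by $\overline M$. Strong duality
therefore holds whenever $M$ is closed, and a few lines show that the hypotheses
of \cite{LY} make it closed.

\medskip
The ingredients have precedents. Encoding a dual pair in a set of perturbations
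and values is the classical approach of Rockafellar \cite{R} and of Van Slyke and
Wets \cite{VW}. Deriving duality from Fourier--Motzkin elimination is also
classical; see Kuhn \cite{K} and Basu, Martin, and Ryan \cite{BMR}.
Finite-dimensional quotients are used for polyhedra in \cite{NS,LYen,CMNS}. The
closest argument to our reduction is the proof of \cite[Proposition~2.7]{LYY},
where the closure of a linear image of a generalized polyhedron is found by
closing a subspace. What we add is the observation that reducing modulo
$\overline M$ settles dual attainment and both directions of strong duality in a
single step.

\medskip
Section~2 fixes the notation. Section~3 shows that the primal and dual values are
attained whenever they are finite. Section~4 deduces the main result,
Theorem~\ref{main}, and answers the question with which \cite{LY} ends.

\section{Preliminaries}

Throughout, $X$ is a real locally convex Hausdorff topological vector space with
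dual $X^*$. For a linear subspace $N\subset X$, we write $\overline N$ for its
closure and $N^\perp$ for the set of all $x^*\in X^*$ vanishing on $N$. The scalar
product of $\R^n$ is denoted by a dot, and $\inf\emptyset=+\infty$.

We quote two facts from functional analysis. By the Hahn--Banach theorem
\cite[Theorem~3.5]{Ru}, a vector annihilated by all of $N^\perp$ lies in
$\overline N$. By the open mapping theorem \cite[Corollary~2.12]{Ru}, a continuous
linear surjection between Banach spaces is open.

\begin{definition} (See \cite{BS,LYY})
A set is \emph{generalized polyhedral convex} if it consists of the points of a
closed affine subspace that satisfy finitely many nonstrict continuous linear
inequalities. It is \emph{polyhedral convex}, or a \emph{polyhedron}, if that
subspace can be taken to be the whole space. The same terms are applied to a
function on $X$ when its epigraph has the corresponding property in $X\times\R$.
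\end{definition}

Let $D\subset X$ be a nonempty generalized polyhedral convex set. Let
$f:X\to\R\cup\{+\infty\}$ be a generalized polyhedral convex function whose domain
$\dom f=\{x\mid f(x)<+\infty\}$ is nonempty. The primal and dual problems of
\cite{LY} are
\[
\PP\quad \min\{f(x)\mid x\in D\},
\qquad\qquad
\DD\quad \max\{g(x^*)\mid x^*\in X^*\},
\]
where
\begin{equation}\label{g}
\begin{aligned}
g(x^*)&=\inf_{x\in X}\,[f(x)+\langle x^*,x\rangle]-\sup_{u\in D}\,\langle x^*,u\rangle\\
&=\inf\{t+\langle x^*,x-u\rangle\mid (x,t)\in\epi f,\ u\in D\}.
\end{aligned}
\end{equation}
Their optimal values are denoted by $\val\PP$ and $\val\DD$. A \emph{solution} is
a feasible point at which the objective is finite and optimal. Taking $x=u$ in
\eqref{g} gives the weak duality inequality $\val\DD\le\val\PP$.

\medskip
Since $\epi f$ contains a vertical half-line, any closed affine subspace
containing it has the form $L_f\times\R$. We may therefore write
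\begin{align*}
D&=\{u\in L_D\mid \langle x_i^*,u\rangle\le\alpha_i,\ i=1,\dots,p\},\\
\epi f&=\{(x,t)\in L_f\times\R\mid
\langle v_k^*,x\rangle+\sigma_kt\le\beta_k,\ k=1,\dots,m\},
\end{align*}
with closed affine subspaces $L_D,L_f\subset X$ and $x_i^*,v_k^*\in X^*$. We take
$L_D=X$ if $D$ is polyhedral convex, and $L_f=X$ if $f$ is. Put
\[
M_D=(L_D-L_D)\cap\bigcap_{i}\ker x_i^*,\qquad
M_f=(L_f-L_f)\cap\bigcap_{k}\ker v_k^*,\qquad
M=M_D+M_f.
\]
The linear subspaces $M_D$ and $M_f$ are closed, and
\begin{equation}\label{inv}
D+M_D=D,\qquad f(x+v)=f(x)\quad(x\in X,\ v\in M_f).
\end{equation}
They have finite codimension in $L_D-L_D$ and $L_f-L_f$, respectively. Hence there
is a finite-dimensional subspace $F\subset X$ such that
\begin{equation}\label{fin}
\dom f-D\subset L_f-L_D\subset M+F.
\end{equation}

\section{Solution Existence Theorems}

No qualification condition is imposed in this section. We begin with the primal
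problem.

\begin{theorem}\label{primal}
{\rm (Primal attainment; the Frank--Wolfe-type theorem of \cite{LY})}
If $\val\PP$ is finite, then $\PP$ has a solution.
\end{theorem}

The proof uses Fourier--Motzkin elimination in the following form.

\begin{lemma}\label{FM}
Let $L$ be an affine subspace of a real vector space, and let $S:L\to\R^n$ and
$a_1,\dots,a_r:L\to\R$ be affine maps. Then the image under $S$ of
$\{y\in L\mid a_i(y)\le0,\ i=1,\dots,r\}$ is a polyhedron in $\R^n$.
\end{lemma}

\begin{proof}
The range $L'$ of $(S,a_1,\dots,a_r)$ is an affine subspace of $\R^{n+r}$. The
image in question is the projection to $\R^n$ of the polyhedron
$L'\cap(\R^n\times(-\infty,0]^r)$. So it suffices to show that deleting one
coordinate $s$ takes polyhedra to polyhedra. Denote the other coordinates by $w$.
Each defining inequality can be written as $b_i(w)\le s$, as $s\le c_j(w)$, or as
$d_k(w)\le0$, with $b_i,c_j,d_k$ affine. For a given $w$, some $s$ satisfies them
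all exactly when $b_i(w)\le c_j(w)$ for all $i,j$ and $d_k(w)\le0$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{primal}]
The set $\{(x,t)\in\epi f\mid x\in D\}$ is defined by finitely many affine
inequalities on $(L_f\cap L_D)\times\R$. By Lemma~\ref{FM}, its image under
$(x,t)\mapsto t$ is closed in $\R$. This image therefore contains its infimum,
which is $\val\PP$.
\end{proof}

The dual problem is governed by the relaxed value
\[
\mu=\inf\{f(x)\mid x\in D+\overline M\}.
\]

\begin{theorem}\label{dual} {\rm (Dual attainment)}
If $\mu$ or $\val\DD$ is finite, then $\val\DD=\mu$ and $\DD$ has a solution.
\end{theorem}

\begin{proof}
We first pass to finite dimensions. Choose a basis $e_1,\dots,e_n$ of an algebraic
complement of $\overline M$ in $\overline M+F$ (possibly $n=0$). Let
$T:\overline M+F\to\R^n$ be the corresponding coordinate map, whose kernel is
$\overline M$. By \eqref{fin} and Lemma~\ref{FM}, applied on
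$L_f\times\R\times L_D$, the set
\[
Q=\{(T(x-u),t)\mid (x,t)\in\epi f,\ u\in D\}
\]
is a nonempty polyhedron in $\R^n\times\R$. Clearly,
$\mu=\inf\{t\mid(0,t)\in Q\}$. Define
\[
G(\xi)=\inf\{t+\xi\cdot w\mid (w,t)\in Q\}\qquad(\xi\in\R^n).
\]

If $x^*\notin M^\perp$, then $g(x^*)=-\infty$, because \eqref{inv} allows us to
shift $x-u$ in \eqref{g} by any element of $M$ without changing $t$. If
$x^*\in M^\perp$, put $\xi=(\langle x^*,e_i\rangle)_{i=1}^n$. Then
$\langle x^*,z\rangle=\xi\cdot Tz$ on $\overline M+F$, and so $g(x^*)=G(\xi)$.
Every $\xi\in\R^n$ arises in this way. Otherwise, a nontrivial linear combination
of the $e_i$ would be annihilated by $M^\perp$ and would lie in $\overline M$.
Thus $\DD$ amounts to maximizing $G$, and
\begin{equation}\label{weak}
\val\DD=\sup G\le\mu.
\end{equation}

Next we read off a maximizer. Increasing $t$ never leads out of $Q$, so after
scaling its inequalities we can describe $Q$ by a finite system
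\[
\xi_j\cdot w\ge\gamma_j\quad(j\in J_0),\qquad\qquad
t+\xi_j\cdot w\ge\gamma_j\quad(j\in J_1).
\]
We claim that $\gamma_j\le0$ for every $j\in J_0$. If $\mu$ is finite, this holds
because $Q$ contains a point $(0,t)$. If $\val\DD$ is finite, choose $\xi$ with
$G(\xi)$ finite and let $s\to+\infty$ in
\[
\val\DD\ge G(\xi+s\xi_j)\ge G(\xi)+s\gamma_j\qquad(s\ge0).
\]

By the claim, $(0,t)\in Q$ if and only if $t\ge\gamma_j$ for all $j\in J_1$. The
hypothesis and \eqref{weak} give $\mu>-\infty$, so $J_1$ is nonempty and
$\mu=\gamma_k$ for some $k\in J_1$. The inequality with index $k$ says that
$G(\xi_k)\ge\mu$. In view of \eqref{weak}, $\xi_k$ maximizes $G$ and the maximum
is $\mu$.
\end{proof}

\begin{remark}
The same reduction recovers the observation in \cite{LY} that $\DD$ has the same
structure as $\PP$. Indeed, $-G(\xi)$ is the value at $(-\xi,-1)$ of the support
function of $Q$, and the support function of a polyhedron in a Euclidean space is
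polyhedral convex \cite[Corollary~19.2.1]{R}. So $\epi(-g)$ is cut out of
$M^\perp\times\R$ by finitely many weak$^*$ continuous linear inequalities. This
fact is not used below.
\end{remark}

\section{Duality}

The following statement contains Strong duality theorems I, II, and III of
\cite{LY}. In part (a) we assume only that one optimal value is finite, which is
true in particular when one of the problems has a solution.

\begin{theorem}\label{main} {\rm (Strong duality)}
Consider the conditions
\begin{itemize}
\item[\rm(I)] $f$ or $D$ is polyhedral convex;
\item[\rm(II)] $X$ is a Banach space and $D-\dom f$ is closed.
\end{itemize}
Then the following assertions hold.
\begin{itemize}
\item[\rm(a)] Assume {\rm(I)} or {\rm(II)} or, more generally, that $M$ is closed.
If $\val\PP$ or $\val\DD$ is finite, then $\PP$ and $\DD$ both have solutions and
$\val\PP=\val\DD$.
\item[\rm(b)] If $f$ is finite at some point of $D$ and $g$ is finite at some
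point of $X^*$, then $\PP$ and $\DD$ both have solutions. If {\rm(I)} or {\rm(II)}
also holds, their optimal values agree.
\end{itemize}
\end{theorem}

Conditions (I) and (II) enter only through the next lemma. Both of its cases rest
on standard arguments. The first is recorded in \cite[Lemma~2.13]{LYY}, and the
second uses the familiar proof that an operator range of finite codimension is
closed.

\begin{lemma}\label{closed}
Each of {\rm(I)} and {\rm(II)} implies that $M$ is closed.
\end{lemma}

\begin{proof}
Under (I), one of $M_D$ and $M_f$ is the kernel of a continuous linear map $A$
from $X$ to a Euclidean space. Since $M$ contains this kernel, $M=A^{-1}(A(M))$,
which is closed.

Under (II), fix a point $z$ of the closed set $\dom f-D$. By \eqref{inv}, this set
contains $z+M$, hence also $z+\overline M$. Now \eqref{fin} gives
$\overline M\subset M+F$, so $M$ has a finite-dimensional algebraic complement $E$
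in $\overline M$. The map
\[
M_D\times M_f\times E\to\overline M,\qquad(a,b,c)\mapsto a+b+c,
\]
is a continuous linear surjection between Banach spaces. It sends the open set
$\{c\ne0\}$ onto $\overline M\setminus M$, which is therefore open in
$\overline M$. As $M$ is dense in $\overline M$, this set is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) By Lemma~\ref{closed}, $M$ is closed in every case. Hence \eqref{inv} yields
\[
\mu=\inf\{f(x)\mid x\in D+M_D+M_f\}=\val\PP.
\]
Theorem~\ref{dual} shows that the two optimal values are finite and equal and that
$\DD$ has a solution. Theorem~\ref{primal} provides a solution of $\PP$.

(b) By the hypothesis and weak duality, $-\infty<\val\DD\le\val\PP<+\infty$. So
both problems have solutions by Theorems~\ref{primal} and~\ref{dual}. The last
assertion follows from (a).
\end{proof}

In \cite{LY}, strong duality is deduced from Optimality conditions II and III of
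that paper. Here they come out as consequences. Recall that $\partial f(u)$
consists of the $x^*$ with $f(x)\ge f(u)+\langle x^*,x-u\rangle$ for all $x\in X$,
and $N_D(u)$ of the $x^*$ with $\langle x^*,u'-u\rangle\le0$ for all $u'\in D$.

\begin{corollary} {\rm (Optimality condition)}
Let $M$ be closed, as it is under {\rm(I)} or {\rm(II)}. A point
$u\in D\cap\dom f$ solves $\PP$ exactly when $0\in\partial f(u)+N_D(u)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}(a) and weak duality, $u$ solves $\PP$ if and only if
$g(x^*)\ge f(u)$ for some $x^*\in X^*$, that is,
\[
f(x)+\langle x^*,x-u'\rangle\ge f(u)\qquad(x\in X,\ u'\in D).
\]
The case $u'=u$ says that $-x^*\in\partial f(u)$, and the case $x=u$ says that
$x^*\in N_D(u)$. Adding these two cases gives back the full inequality.
\end{proof}

Luan and Yao ask at the end of \cite{LY} whether the optimal values must agree
under the first hypothesis of Theorem~\ref{main}(b) alone. They need not, even in
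a Hilbert space. As in their example of a solvable primal problem with
$g\equiv-\infty$, we use two closed subspaces whose sum is not closed. Truncating
the objective from below keeps the dual value finite.

\begin{example}
Let $H=\ell^2$, with unit vectors $\varepsilon_1,\varepsilon_2,\dots$, and define
$B:H\to H$ by $(By)_k=y_k/k^2$. Put $X=H\times H$, $D=H\times\{0\}$, and
\[
f(y,z)=
\begin{cases}
\max\bigl\{0,\ 1-\sum_{k\ge1}y_k/k\bigr\}&\text{if } z=By,\\
+\infty&\text{otherwise.}
\end{cases}
\]
The operator $B$ and the functional $y\mapsto\sum_k y_k/k$ are continuous, so $f$
is generalized polyhedral convex. Since $B$ is injective,
$D\cap\dom f=\{(0,0)\}$, and $\val\PP=1$.

The points $x_k=(k\varepsilon_k,\varepsilon_k/k)$ and
$u_k=(k\varepsilon_k,0)\in D$ satisfy $f(x_k)=0$ and $x_k-u_k\to0$. By \eqref{g},
it follows that $g(x^*)\le0$ for every $x^*\in X^*$. On the other hand,
$g(0)=\inf f=0$. Thus both problems have solutions, but
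\[
\val\DD=0<1=\val\PP.
\]

The computation is unchanged if $H$ is the space of finitely supported sequences
with the $\ell^2$ norm. Then $B$ is bijective, so $D-\dom f=X$ is closed. Hence
completeness cannot be omitted from (II). A nonpolyhedral duality gap on finitely
supported sequences was constructed by Wachsmuth \cite{W}.
\end{example}

\end{document}
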